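\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\fro}[1]{{\|#1\|}_F}

\title{Computing nearby stable matrices and uniformly regular matrix pairs with a global guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm with a global error bound for the nearest stable matrix problem in the Frobenius norm. It solves a convex relaxation, whose value is a lower bound for the distance, and rounds the solution at random. If a real $n\times n$ matrix $A$ with $\|A\|_2\le1$ has distance $\varepsilon\sqrt n$ from the stable matrices, then with probability at least $1/2$ the algorithm returns a stable matrix at distance at most $C(\sqrt{\varepsilon}\sqrt n+\log n)$. Here $C$ is an absolute constant, and the running time is polynomial in exact arithmetic. For a matrix pair $(E,A)$ with $\|E\|_2,\|A\|_2\le 1$ we obtain the same bound, with $C$ depending on $\gamma$, among the stable pairs $(M,X)$ with $\smin(M-X)\ge\gamma$. We also bound the gain from perturbing $E=I_n$: allowing it to become a matrix $M$ with $\smin(M)\ge\gamma$ reduces the squared distance to stability by at most a factor $O(\log(2/\gamma))$, up to an additive term $O(\log n)$.
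\end{abstract}

\section{Introduction}

Consider a linear differential-algebraic equation
\[
E\dot x=Ax+f,\qquad E,A\in\R^{n,n}.
\]
A model of this form may be unstable because of errors in identification or reduction, and one then looks for a stable model with nearby coefficients. As in \cite{GilMS18}, let $\mathbb S$ denote the set of real pairs $(M,X)$ for which $zM-X$ is regular, has index at most one, and has only finite eigenvalues with negative real part. For such a pair $M-X$ is invertible, and we use its smallest singular value to measure regularity.

\begin{definition}
\begin{itemize}
\item[i)] A \emph{stability region} is a closed set $\Omega\subseteq\C$ that contains $0$ and is symmetric about the real axis. A matrix is \emph{$\Omega$-stable} if its eigenvalues lie in $\Omega$.
\item[ii)] For $0\le\gamma\le1$, the stable pairs with \emph{regularity margin} $\gamma$ form the set
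$\mathbb S_\gamma:=\{(M,X)\in\mathbb S:\smin(M-X)\ge\gamma\}$.
\end{itemize}
\end{definition}

The main stability regions are the closed left half plane and the closed unit disc. Note that $\mathbb S_0=\mathbb S$.

\begin{problem*}{\rm
Given $E,A\in\R^{n,n}$, estimate the distances defined by
\begin{align*}
d_\Omega(A)^2&:=\min\{\fro{A-X}^2: X\in\R^{n,n}\text{ is $\Omega$-stable}\},\\
d_\gamma(E,A)^2&:=\inf\{\fro{E-M}^2+\fro{A-X}^2:(M,X)\in\mathbb S_\gamma\},
\end{align*}
and find feasible points whose errors are bounded in terms of them.}
\end{problem*}

The matrix problem has been approached by successive convex approximation \cite{OrbNV13}, by a dissipative Hamiltonian factorization $X=(J-R)Q$ \cite{GilS17}, by gradient flows \cite{GugL17}, and by optimization over Schur bases \cite{NofP21}. The pair problem, with $\gamma=0$, was introduced by Gillis, Mehrmann and Sharma \cite{GilMS18} and studied further in \cite{NofN25}. See \cite{NofP26} for a recent survey. All these methods search locally in a nonconvex problem, and the authors of \cite{GilMS18} name globalization as a task for future work. Global optimality is known in special cases, for instance for some nonnegative matrices \cite{GugP18}. The singular value characterization in \cite{KreMNT14} concerns the spectral norm and again involves nonconvex optimization. The direct ways to stabilize a matrix can be very far from optimal.

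\begin{example}\label{ex:shift}
Let $A$ have ones on its superdiagonal, the entry $2^{-n}$ in position $(n,1)$, and zeros elsewhere. Its distance to a nilpotent matrix is at most $2^{-n}$, and its eigenvalues are equally spaced on the circle $|z|=1/2$. To bring them into the left half plane, a shift by a multiple of $I_n$ needs the squared error $n/4$. Moving them onto the imaginary axis in a Schur form needs $n/16+O(1)$. The starting point $Q=I_n$ of \cite{GilS17,GilMS18} has squared error $n/4+O(1)$. The algorithm of this paper has squared error $O(\log^2n)$.
\end{example}

Our main result is Theorem~\ref{thm:main}. For $\|A\|_2\le1$, a convex program of polynomial size yields a number $\ell\le d_\Omega(A)$. With probability at least $1/2$, rounding its solution yields an $\Omega$-stable matrix $X$ with
\begin{equation}\label{eq:intro}
\ell^2\;\le\; d_\Omega(A)^2\;\le\;\fro{A-X}^2\;\le\; C\big(\sqrt n\,\ell+\log^2n\big).
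\end{equation}
Thus, on the scale $\sqrt n$ of $\fro{I_n}$, an optimal error $\varepsilon$ is turned into a computed error $C(\sqrt\varepsilon+n^{-1/2}\log n)$. Neither the exponent nor the constant depends on $n$ or on the conditioning of the eigenvalues. To our knowledge, no earlier polynomial-time method has a guarantee of this kind. Theorem~\ref{thm:pairs} gives the corresponding result for $d_\gamma(E,A)$ when $\gamma>0$ and $\|E\|_2,\|A\|_2\le1$, with constants polynomial in $1/\gamma$.

The case $\gamma=0$ is of a different nature, since then $d_0(E,A)\le\sqrt2$ for all such pairs, however unstable they are. It is shown in \cite{GilMS18} that perturbing $E=I_n$ can lower the distance. Theorem~\ref{thm:compare} provides a reverse inequality. Up to an additive $O(\log n)$, the squared distance drops by at most a factor $O(\log(2/\gamma))$ as long as $\smin(M)\ge\gamma$. Large gains therefore require an exponentially ill-conditioned $M$.

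These results are theoretical. We assume exact real arithmetic and access to Gaussian and uniform random numbers, and we count a Schur or singular value decomposition as $O(n^3)$ operations. The constants are large, and we give no lower bound for the stability radius of the output. The bound \eqref{eq:intro} is not a constant approximation ratio, and we do not know whether its exponent is optimal.

Several ingredients have earlier sources. That a quotient of Gaussian matrices regularizes a determinant is a finite-dimensional form of an identity of Haagerup and Schultz \cite[Section~4]{HaaS09}; see also \cite{Sni02}. Approximating a logarithmic potential by a polynomial goes back to Yulmukhametov \cite{Yul85}, and we do it with the pairwise rounding of \cite{Sri01}. Bordering a matrix to prescribe its characteristic polynomial is classical \cite{FarL58}. What we add is a bound on the norm of the border.

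Section~\ref{sec:char} shows that a determinant inequality suffices to realize a given characteristic polynomial near $A$. Section~\ref{sec:relax} turns this inequality into a convex relaxation, and Section~\ref{sec:algo} analyzes the resulting algorithm. Matrix pairs are treated in Section~\ref{sec:pairs}.

Throughout, $n\ge3$, and $C$ denotes positive absolute constants that may change from line to line. We write $\D_r=\{z\in\C:|z|\le r\}$ and $p_Y(z)=\det(zI_n-Y)$. Integrals over discs are taken with respect to area.

\section{Nearby matrices with a prescribed characteristic polynomial}\label{sec:char}

We use the following notions.

\begin{definition}
A real polynomial $q(z)=\prod_{j=1}^n(z-\zeta_j)$ is \emph{admissible} if all $\zeta_j\in\D_{10}$. For such $q$ and for $B,F,N\in\R^{n,n}$ we set
\begin{align*}
w_q(z)^2&:=\prod_{j=1}^n\big(|z-\zeta_j|^2+n^{-2}\big),\\
W_{B,F}(z)^2&:=\det\big((zI_n-B)^H(zI_n-B)+F^TF\big),\\
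\varphi(N)&:=\log\det(I_n+N^TN),
\end{align*}
with $w_q,W_{B,F}\ge0$.
\end{definition}

Clearly $\varphi(N)=\varphi(N^T)\le\fro N^2$. Moreover,
\begin{equation}\label{eq:subadd}
\varphi(N_1+N_2)\le\log\det(I_n+2N_1^TN_1+2N_2^TN_2)\le2\varphi(N_1)+2\varphi(N_2),
\end{equation}
because $\det(I_n+P_1+P_2)\le\det(I_n+P_1)\det(I_n+P_2)$ for $P_1,P_2\succeq0$. We also need Weyl's inequality between eigenvalues and singular values \cite[Section~3.3]{HorJ91}. If $B$ has the eigenvalues $\lambda_1,\dots,\lambda_n$, then for $z\in\C$ and $\eta>0$,
\begin{equation}\label{eq:weyl}
\prod_{j=1}^n\big(|z-\lambda_j|^2+\eta^2\big)\le W_{B,\eta I_n}(z)^2 .
\end{equation}

This section proves an approximate converse of \eqref{eq:weyl}, in four steps. The first replaces $W_{B,F}$ by the determinant of a random matrix pair.

\begin{lemma}\label{lem:random}
Let $B,F\in\R^{n,n}$, let $G_1,G_2\in\R^{n,n}$ have independent standard Gaussian entries, and let $Y=B-G_1^{-1}G_2F$. With probability at least $0.96$,
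\[
\varphi(Y-B)\le2\sqrt n\,\fro F+C\log n
\quad\text{and}\quad
\int_{\D_5}\Big(\frac{W_{B,F}}{|p_Y|}\Big)^{1/2}\le C\sqrt n .
\]
\end{lemma}
\begin{proof}
Put $G=[G_1\ \ G_2]$ and $L(z)=\left[\begin{smallmatrix}zI_n-B\\F\end{smallmatrix}\right]$, so that $GL(z)=G_1(zI_n-Y)$. If $z$ is not an eigenvalue of $B$, then $L(z)=V(z)(L(z)^HL(z))^{1/2}$, where $V(z)$ has orthonormal columns. Hence
\begin{align*}
W_{B,F}(z)/|p_Y(z)|&=|\det G_1|\,/\,|\det(GV(z))|,\\
e^{\varphi(Y-B)}&=\det(G_1G_1^T+G_2FF^TG_2^T)\,/\,(\det G_1)^2 .
\end{align*}
We have $\Ex(\det G_1)^2=n!$, and Appendix~\ref{app} shows that
\begin{align}
\Ex\,|\det(GV)|^{-1/2}&\le C\sqrt n\,(n!)^{-1/4}\quad\text{if }V\in\C^{2n,n},\ V^HV=I_n,\label{eq:neg}\\
\Ex\det(G_1G_1^T+G_2FF^TG_2^T)&\le n!\,e^{2\sqrt n\,\fro F}.\label{eq:pos}
\end{align}
In particular, \eqref{eq:neg} applies to $GV=G_1$. By Markov's inequality, each of the four variables
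\[
(\det G_1)^2,\quad|\det G_1|^{-1/2},\quad\int_{\D_5}|\det(GV(z))|^{-1/2},\quad\det(G_1G_1^T+G_2FF^TG_2^T)
\]
is at most $100$ times its mean with probability at least $0.99$. When all four bounds hold, both claims follow.
\end{proof}

The matrix $Y$ can have very large singular values. The second step removes them.

\begin{lemma}\label{lem:trunc}
Let $A,N\in\R^{n,n}$. In a singular value decomposition $N=\sum_jt_ju_jv_j^T$, replace each $t_j>1$ by an independent uniform random number in $[-1,1]$, and call the result $N'$. Then $\|N'\|_2\le1$, $\fro{N'}^2\le2\varphi(N)$, and
\[
\Ex\,|p_{A+N'}(z)|^{-1/2}\le e^{2\varphi(N)}\,|p_{A+N}(z)|^{-1/2}\qquad\text{for all }z\in\C .
\]
\end{lemma}
\begin{proof}
The first bound is clear, and the second follows from $\min(t^2,1)\le2\log(1+t^2)$. Let $a,b\in\C$, let $\mu=\max(|a|,|b|)$, and let $\xi$ be uniform in $[-1,1]$. If $|a|\ge2|b|$, then $|a+b\xi|\ge\mu/2$. Otherwise $\Ex|a+b\xi|^{-1/2}\le2|b|^{-1/2}$ and $|b|\ge\mu/2$. In both cases $\Ex|a+b\xi|^{-1/2}\le2\sqrt2\,\mu^{-1/2}$. For $t\ge1$ we have $|a+bt|\le2t\mu$, and so
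\[
\Ex\,|a+b\xi|^{-1/2}\le4\sqrt t\,|a+bt|^{-1/2}\le(1+t^2)^2\,|a+bt|^{-1/2}.
\]
The determinant $p_{A+N}(z)$ is affine in each $t_j$ separately. Applying this inequality to one variable at a time gives the third bound.
\end{proof}

The third step separates the eigenvalues and turns an integral bound into pointwise bounds.

\begin{lemma}\label{lem:sep}
Let $Y\in\R^{n,n}$ with $\|Y\|_2\le2$, let $q$ be admissible, and let $k\ge\log n$ satisfy $\int_{\D_5}(w_q/|p_Y|)^{1/2}\le e^k$. Then one can compute an orthogonal $U$ and a matrix $T$ in real Schur form with simple eigenvalues such that $\|T\|_2\le3$, $\fro{T-U^TYU}\le1$, and
\[
|q(\lambda)|\le e^{21k}|p_T'(\lambda)|\ \text{ if }p_T(\lambda)=0,\qquad
|q(z)|\le e^{21k}|p_T(z)|\ \text{ if }|z|=4 .
\]
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Y$, and put
\[
\delta=n^{-3},\qquad\widehat p(z)=\prod_j\big(|z-\lambda_j|^2+\delta^2\big)^{1/2}.
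\]
Note that $k\ge1$ and that $\log w_q$ is Lipschitz with constant $n^2/2$. Let $z_0\in\D_4$. The disc of radius $\delta/n$ about $z_0$ has area at least $n^{-8}$, so it contains a point $z$ with $w_q(z)\le e^{2k}n^{16}|p_Y(z)|$. At this point $|p_Y(z)|\le(1+1/n)^n\,\widehat p(z_0)$ and $w_q(z_0)\le e\,w_q(z)$. Therefore
\begin{equation}\label{eq:hat}
w_q(z_0)\le e^{20k}\,\widehat p(z_0)\qquad\text{for all }z_0\in\D_4 .
\end{equation}

Take a real Schur form $U^TYU$ whose $2\times2$ diagonal blocks have the form $\left[\begin{smallmatrix}a&b\\-c&a\end{smallmatrix}\right]$ with $b,c>0$. Number all diagonal blocks by nondecreasing real part of their eigenvalues, and add $i\delta$ times the identity to block number $i$. In each $2\times2$ block, also replace $b,c$ by $b+t,c+t$, where $t\in(0,\delta]$ solves $\sqrt{(b+t)(c+t)}=\sqrt{bc}+\delta$. Such a $t$ exists by the Cauchy--Schwarz inequality. Call the result $T$. The perturbation has spectral norm at most $(n+1)\delta\le2n^{-2}$, which gives the two norm bounds.

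The new eigenvalues satisfy $|\widetilde\lambda_j-\lambda_j|\le2n^{-2}$. For two eigenvalues of different blocks, the distance between the real parts has grown by at least $\delta$, and that between the imaginary parts has not decreased. Within one block, the latter has grown by $2\delta$. Hence
\[
|\widetilde\lambda_i-\widetilde\lambda_j|^2\ge|\lambda_i-\lambda_j|^2+\delta^2\qquad(i\ne j).
\]
So the eigenvalues are simple and $|p_T'(\widetilde\lambda_j)|\ge\widehat p(\lambda_j)$. Since $|q(\widetilde\lambda_j)|\le w_q(\widetilde\lambda_j)\le e\,w_q(\lambda_j)$, the first estimate follows from \eqref{eq:hat}. For $|z|=4$ we have $|z-\widetilde\lambda_j|\ge1$, and thus
\[
\big(|z-\lambda_j|^2+\delta^2\big)^{1/2}\le|z-\widetilde\lambda_j|+3n^{-2}\le(1+1/n)\,|z-\widetilde\lambda_j| .
\]
Hence $\widehat p(z)\le e\,|p_T(z)|$, and \eqref{eq:hat} gives the second estimate.
\end{proof}

Under these bounds, a rank-one feedback that assigns the polynomial $q$ may still have a norm that is exponential in $k$. The last step avoids this by passing the feedback through a chain of $O(k)$ states, each of which amplifies it by a constant factor.

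\begin{lemma}\label{lem:chain}
Let $T\in\R^{n,n}$ be in real Schur form with simple eigenvalues and $\|T\|_2\le3$. Let $q$ be admissible, let $k\ge\log n$, and suppose that
\[
|q(\lambda)|\le e^{k}|p_T'(\lambda)|\ \text{ if }p_T(\lambda)=0,\qquad
|q(z)|\le e^{k}|p_T(z)|\ \text{ if }|z|=4 .
\]
Then one can compute $X\in\R^{n,n}$ with $p_X=q$ such that $\fro{X-T}^2\le Ck$ with probability at least $0.94$.
\end{lemma}
\begin{proof}
If $n\le\lceil10k\rceil+1$, any real normal matrix with characteristic polynomial $q$ will do. Otherwise choose $m\in\{\lceil10k\rceil,\lceil10k\rceil+1\}$ such that
\[
T=\begin{bmatrix}T_1&T_{12}\\0&T_2\end{bmatrix},\qquad T_2\in\R^{m,m}.
\]
Let $p_1,p_2$ be the characteristic polynomials of $T_1,T_2$. Then $|p_2|\le7^m$ on $\D_4$. Divide $q=p_1g+r$, where $g$ is monic of degree $m$ and $\deg r<n-m$.

We first show that the roots of $g$ lie in $\D_{40}$. The function $f(s)=s^mq(1/s)/p_1(1/s)$ is analytic for $|s|\le1/4$, has no zeros for $|s|<1/10$, and satisfies $f(0)=1$. By the maximum principle, $|f|\le(7/4)^me^k\le2^m$ for $|s|\le1/4$. Harnack's inequality for $m\log2-\log|f|$ on $|s|<1/10$ gives $|f(s)|\ge4^{-m}$ for $|s|\le1/20$. The Taylor polynomial of $f$ of degree $m$ is $s^mg(1/s)$. By Cauchy's estimates, for $|s|\le1/40$ it differs from $f$ by at most $2^m\sum_{j>m}10^{-j}<4^{-m}$. So it has no zeros there, as claimed.

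Let $H\in\R^{m,m}$ be the tridiagonal, block upper triangular matrix whose superdiagonal entries all equal $40$, with a diagonal block $[a]$ for each real root $a$ of $g$ and a diagonal block $\left[\begin{smallmatrix}a&40\\-y^2/40&a\end{smallmatrix}\right]$ for each pair of roots $a\pm\mathrm iy$. Its entries have modulus at most $40$, and
\[
\det(zI_m-H)=g(z),\qquad e_1^T(zI_m-H)^{-1}e_m=40^{m-1}/g(z).
\]

Next, let $\lambda_j$ be the eigenvalues of $T_1$, and let $y_j^TT_1=\lambda_jy_j^T$ with $\|y_j\|_2=1$. We have
\[
\frac{r(z)}{p_1(z)}=\sum_j\frac{c_j}{z-\lambda_j},\qquad
c_j=\frac{q(\lambda_j)\,p_2(\lambda_j)}{p_T'(\lambda_j)},\qquad|c_j|\le e^k7^m .
\]
Let $b_0\in\R^{n-m}$ be a standard Gaussian vector and $b=b_0/\|b_0\|_2$. The real or the imaginary part of $y_j$ has norm at least $1/\sqrt2$, so $|y_j^Tb_0|\le1/(40n)$ has probability at most $1/(20n)$. Also $\|b_0\|_2\ge10\sqrt n$ has probability at most $0.01$. Thus, with probability at least $0.94$, we have $|y_j^Tb|\ge1/(400n^{3/2})$ for all $j$. The vector
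\[
v=\sum_j\frac{c_j}{y_j^Tb}\,y_j
\]
is real, since its nonreal terms occur in conjugate pairs, and $v^T(zI-T_1)^{-1}b=r(z)/p_1(z)$. On the above event,
\[
\|v\|_2\le400\,n^{5/2}e^k7^m\le(7e)^m\le40^{m-1}.
\]
Now put
\[
X=\begin{bmatrix}T_1&b\,e_1^T\\-40^{1-m}e_mv^T&H\end{bmatrix}.
\]
Taking a Schur complement gives
\[
p_X=p_1\det\Big(zI_m-H+40^{1-m}\frac r{p_1}\,e_me_1^T\Big)=p_1\Big(g+\frac r{p_1}\Big)=q .
\]
The last $m$ columns of $T$ have Frobenius norm at most $3\sqrt m$. Therefore $\fro{X-T}\le3\sqrt m+2+40\sqrt{3m}\le C\sqrt k$.
\end{proof}

Combining the four steps gives the result on which the rest of the paper is based.

\begin{theorem}\label{thm:realize}
Let $A,B,F\in\R^{n,n}$ with $\|A\|_2\le1$, let $q$ be admissible, and let $k\ge\log n$. Suppose that
\[
\varphi(B-A)\le k,\qquad\sqrt n\,\fro F\le k,\qquad w_q^2\le e^k\,W_{B,F}^2\ \text{ on }\D_5 .
\]
Then one can compute, in $O(n^3)$ operations, a matrix $X\in\R^{n,n}$ with $p_X=q$ such that $\fro{A-X}^2\le Ck$ with probability at least $0.89$. In particular, such a matrix exists.
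\end{theorem}
\begin{proof}
Take $Y$ from Lemma~\ref{lem:random} and let $N=Y-A$. By that lemma and \eqref{eq:subadd}, with probability at least $0.96$,
\[
\varphi(N)\le Ck,\qquad\int_{\D_5}(w_q/|p_Y|)^{1/2}\le e^{Ck}.
\]
Let $Y'=A+N'$ with $N'$ from Lemma~\ref{lem:trunc}. Then $\|Y'\|_2\le2$ and $\fro{Y'-A}^2\le Ck$. By Fubini's theorem and Markov's inequality, the integral bound also holds for $Y'$, with a larger $C$, with conditional probability at least $0.99$. Apply Lemma~\ref{lem:sep} to $Y'$ and then Lemma~\ref{lem:chain} to the resulting $T$, each with a constant multiple of $k$, and transform back with $U$.
\end{proof}

The construction is defined with probability one and always gives $p_X=q$. Only the size of the perturbation depends on the random choices.

\section{Convex relaxation of the nearest stable matrix problem}\label{sec:relax}

Theorem~\ref{thm:realize} allows us to replace the equation $p_X=q$ by an inequality. The inequality becomes convex if we treat $X^TX$ as a separate variable and allow fractional multiplicities of the eigenvalues.

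Fix $\eta\in[1/n,1]$. By a \emph{net} of a set we mean a finite subset whose points are at least $\eta^2/2$ apart and which comes within $\eta^2$ of every point of the set. Let $Z$ be a net of $\D_5$, and let $\Gamma$ be a net of $\{\zeta\in\Omega\cap\D_3:\operatorname{Im}\zeta\ge0\}$. Both have $O(\eta^{-4})$ points. We assume that $\Gamma$ is given. For the left half plane, for discs centered at $0$, and for $\R$, one can take the points of the grid $\frac{\eta^2}2(\mathbb Z+\mathrm i\mathbb Z)$ that lie in the set. Define
\begin{align*}
f_z(\zeta)&:=\log(|z-\zeta|^2+\eta^2)+\log(|z-\bar\zeta|^2+\eta^2),\\
\Psi(z)&:=S-\bar zB-zB^T+(|z|^2+\eta^2)I_n .
\end{align*}
In the variables $B\in\R^{n,n}$, $S=S^T\in\R^{n,n}$ and $\nu\in\R^\Gamma$, consider
\begin{equation}\label{eq:relax}
\begin{aligned}
\ell^2:=\min\quad&\tr(S-2A^TB+A^TA)\\
\text{subject to}\quad&\begin{bmatrix}S&B^T\\B&I_n\end{bmatrix}\succeq0,\qquad\nu\ge0,\qquad\sum_{\zeta\in\Gamma}\nu_\zeta=\frac n2,\\
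&\sum_{\zeta\in\Gamma}\nu_\zeta f_z(\zeta)\le\log\det\Psi(z)+n\eta\quad\text{for all }z\in Z,
\end{aligned}
\end{equation}
where $\ell\ge0$. The first constraint means $S\succeq B^TB$. With $F:=(S-B^TB+\eta^2I_n)^{1/2}$ we then have
\begin{equation}\label{eq:identities}
\begin{aligned}
\Psi(z)&=(zI_n-B)^H(zI_n-B)+F^TF,\\
\tr(S-2A^TB+A^TA)&=\fro{B-A}^2+\tr(S-B^TB).
\end{aligned}
\end{equation}
Since $\Psi(z)$ is affine in $(B,S)$ and $\log\det$ is concave, \eqref{eq:relax} is a convex problem of the kind studied in \cite{VanBW98}.

\begin{theorem}\label{thm:lower}
Let $\Omega$ be a stability region and let $A\in\R^{n,n}$ with $\|A\|_2\le1$. Then $\ell\le d_\Omega(A)\le\sqrt n$.
\end{theorem}
\begin{proof}
The zero matrix is $\Omega$-stable, so $d_\Omega(A)\le\fro A\le\sqrt n$. Let $X$ be a nearest $\Omega$-stable matrix. Let $X_i$ be a diagonal block of a real Schur form $U^TXU$, and let $A_i$ be the corresponding block of $U^TAU$. Replacing $X_i$ by zero preserves $\Omega$-stability. Hence $\fro{A_i-X_i}\le\fro{A_i}\le\sqrt2$, and the eigenvalues of $X$ lie in $\D_3$.

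Take $B=X$ and $S=X^TX$. For each eigenvalue $\lambda_j$ of $X$, add the weight $1/2$ to a point of $\Gamma$ within $\eta^2$ of $\lambda_j$ or of $\bar\lambda_j$. The function $f_z$ is invariant under conjugation and Lipschitz with constant $2/\eta$, and the spectrum of $X$ is symmetric. Using \eqref{eq:weyl}, we obtain
\[
\sum_{\zeta}\nu_\zeta f_z(\zeta)\le\sum_j\log(|z-\lambda_j|^2+\eta^2)+n\eta\le\log\det\Psi(z)+n\eta .
\]
So this point is feasible, and its objective value is $d_\Omega(A)^2$.
\end{proof}

By \eqref{eq:identities}, the sublevel sets of \eqref{eq:relax} are polynomially bounded, and $\Psi(z)\succeq\eta^2I_n$ on the feasible set. The point $B=0$, $S=100I_n$ with uniform weights satisfies all inequalities strictly. The ellipsoid method \cite{GroLS88} therefore finds a feasible point with value at most $\ell^2+1/n$ in time polynomial in $n$.

\section{Algorithmic solution to the nearest stable matrix problem}\label{sec:algo}

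\subsection{Rounding the eigenvalues}

We first turn the weights $\nu$ into $n$ eigenvalues.

\begin{lemma}\label{lem:round}
Let $\nu\ge0$ with $\sum_{\zeta\in\Gamma}\nu_\zeta=n/2$. In polynomial time one can sample a real polynomial $q(z)=\prod_{j=1}^n(z-\zeta_j)$ with all $\zeta_j\in\Omega\cap\D_3$ such that, with probability at least $0.99$,
\[
\sum_{j=1}^n\log(|z-\zeta_j|^2+\eta^2)\le\sum_{\zeta\in\Gamma}\nu_\zeta f_z(\zeta)+C\log^2n\qquad\text{for all }z\in Z .
\]
\end{lemma}
\begin{proof}
Divide the square $[-4,4)^2$ repeatedly into four equal half-open squares, until their diameter is less than $\eta^2/2$. There are $O(\log n)$ levels, and a square of the last level contains at most one point of $\Gamma$.

We treat the squares from the smallest to the largest. While the current square contains two points $\zeta,\zeta'$ with noninteger weights, we replace these weights by $\nu_\zeta+t$ and $\nu_{\zeta'}-t$. Here $t$ is random with mean zero. It takes as values the positive and the negative number closest to $0$ for which one of the two weights becomes an integer. The weights stay nonnegative, and $|t|\le1$. After its treatment a square contains at most one noninteger weight. So each square needs at most three steps, and we add void steps to make it exactly three.

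For fixed $z\in Z$, the sum $\sum_\zeta\nu_\zeta f_z(\zeta)$ is a martingale. A step in a square $Q$ changes it by at most the oscillation $\osc_Qf_z$ of $f_z$ on $Q$. Consider the squares of side $s$ and the function $\zeta\mapsto\log(|z-\zeta|^2+\eta^2)$, whose gradient has norm at most $2/|z-\zeta|$. For $j\ge1$ there are at most $Cj$ squares whose distance from $z$ lies in $[js,(j+1)s)$, and on each of them the oscillation is at most $C/j$. Only $j\le Cn^2$ occurs. On each of the $O(1)$ remaining squares the oscillation is at most $C\log n$. The same holds with $\bar z$ in place of $z$. Summing over all levels gives
\[
\sum_Q(\osc_Qf_z)^2\le C\log^3n .
\]
We now apply Azuma's inequality and a union bound over the $O(n^4)$ points of $Z$. With probability at least $0.99$, none of the sums increases by more than $C\log^2n$.

If $n$ is even, all final weights are integers, and we let $q(z)=\prod_\zeta\big((z-\zeta)(z-\bar\zeta)\big)^{\nu_\zeta}$. If $n$ is odd, exactly one weight is a half-integer. We round it down and include an extra factor $z$ in $q$, which adds at most $C\log n$ to the estimate.
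\end{proof}

\subsection{The algorithm and its error}

The complete method is Algorithm~\ref{algo}.

\begin{algorithm}[ht!]
\caption{Stabilization by relaxation and rounding}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{n,n}$ with $\|A\|_2\le1$, a parameter $\eta\in[1/n,1]$, the net $\Gamma$.
\ENSURE A real $\Omega$-stable matrix $X$.
\STATE Find a feasible point $(B,S,\nu)$ of \eqref{eq:relax} with value $\widetilde\ell^{\,2}\le\ell^2+1/n$.
\STATE Round $\nu$ to a polynomial $q$ as in Lemma~\ref{lem:round}.
\STATE Set $F=(S-B^TB+\eta^2I_n)^{1/2}$ and $k=C(\sqrt n\,\widetilde\ell+n\eta+\log^2n)$.
\STATE Draw $G_1,G_2$ and set $N=B-A-G_1^{-1}G_2F$.
\STATE Form $A+N'$ as in Lemma~\ref{lem:trunc}.
\STATE Apply Lemmas~\ref{lem:sep} and~\ref{lem:chain} to obtain $X$ with $p_X=q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Omega$ be a stability region with a given net $\Gamma$, let $A\in\R^{n,n}$ with $\|A\|_2\le1$, and let $\eta\in[1/n,1]$. In exact arithmetic, Algorithm~\ref{algo} runs in time polynomial in $n$ and returns a real $\Omega$-stable matrix $X$. With probability at least $1/2$,
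\[
\fro{A-X}^2\le C\big(\sqrt n\,\ell+n\eta+\log^2n\big),
\]
where $\ell\le d_\Omega(A)$ is defined by \eqref{eq:relax}. In particular, for $\eta=1/n$,
\[
\fro{A-X}^2\le C\big(\sqrt n\,d_\Omega(A)+\log^2n\big).
\]
\end{theorem}
\begin{proof}
We check the hypotheses of Theorem~\ref{thm:realize}. The polynomial $q$ is admissible and has its roots in $\Omega$. By \eqref{eq:identities} and Theorem~\ref{thm:lower},
\[
\varphi(B-A)\le\widetilde\ell^{\,2}\le2\sqrt n\,\widetilde\ell,\qquad\sqrt n\,\fro F\le\sqrt n\,\widetilde\ell+n\eta .
\]
On the event in Lemma~\ref{lem:round}, feasibility gives
\begin{equation}\label{eq:onnet}
\sum_j\log(|z-\zeta_j|^2+\eta^2)\le\log W_{B,F}(z)^2+n\eta+C\log^2n\qquad(z\in Z).
\end{equation}
The left side is Lipschitz in $z$ with constant $n/\eta$. The singular values of $\left[\begin{smallmatrix}zI_n-B\\F\end{smallmatrix}\right]$ are at least $\eta$ and are Lipschitz in $z$ with constant $1$. So the right side is Lipschitz with constant $2n/\eta$. Hence \eqref{eq:onnet} holds on all of $\D_5$ with $4n\eta$ in place of $n\eta$. Since $\eta\ge1/n$, its left side is at least $\log w_q(z)^2$.

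Thus Theorem~\ref{thm:realize} applies with the value $k$ of Step~3, provided that the absolute constant there is large enough. Finally, $\sqrt n\,\widetilde\ell\le\sqrt n\,\ell+1$.
\end{proof}

\begin{remark}
A matrix of arbitrary norm is handled by dividing $A$ and $\Omega$ by $\|A\|_2$. Since every run returns an $\Omega$-stable matrix, the best of $t$ runs satisfies the bound with probability at least $1-2^{-t}$. If an additive error $C\sqrt\eta$ in $\fro{A-X}/\sqrt n$ is acceptable, then \eqref{eq:relax} needs only $O(\eta^{-4})$ determinant constraints, whatever the value of $n$.
\end{remark}

\section{The nearest stable matrix pair problem}\label{sec:pairs}

\subsection{The gain from perturbing $E$}

Without a regularity margin, the distance to stability is bounded independently of the number of unstable eigenvalues. The reason is that singular pencils are limits of stable ones, a fact that is also used in \cite{NofN25}.

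\begin{proposition}\label{prop:collapse}
For all $E,A\in\R^{n,n}$ we have $d_0(E,A)\le\smin([E\ \ A])$.
\end{proposition}
\begin{proof}
After an orthogonal transformation from the left, the last row of $[E\ \ A]$ has norm $\smin([E\ \ A])$. Perturb the first $n-1$ rows of $zE-A$ by an arbitrarily small amount so that their $n$ maximal minors are linearly independent polynomials. This is a generic property, because it holds for the bidiagonal pencil with entries $z$ and $-1$. The minors then span the polynomials of degree less than $n$. By Laplace expansion, there is a last row of degree at most one for which the determinant is $(z+1)^n$. Multiplying this row by any $t>0$ gives a pair in $\mathbb S$. Now let $t\to0$.
\end{proof}

For the Grcar example of \cite[Section~5.1]{GilMS18}, where $E=I_n$ and the first column of $A$ has norm $\sqrt2$, this gives $d_0(I_n,A)^2\le3$. The value computed there is $6.28$. The pairs in the proof are nearly singular. The next theorem shows that a large gain over the matrix problem always requires ill-conditioning.

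\begin{theorem}\label{thm:compare}
Let $\Omega$ be a stability region, let $A\in\R^{n,n}$ with $\|A\|_2\le1$, and let $0<\gamma\le1$. If $(M,X)$ is a real pair with $\smin(M)\ge\gamma$ and all eigenvalues in $\Omega$, then
\[
d_\Omega(A)^2\le C\Big(\log\frac2\gamma\,\big(\fro{I_n-M}^2+\fro{A-X}^2\big)+\log n\Big).
\]
\end{theorem}
\begin{proof}
Let $\Delta^2=\fro{I_n-M}^2+\fro{A-X}^2$, $B=M^{-1}X$ and $D=X-MA$. Then $B-A=M^{-1}D$ and $\fro D^2\le2\Delta^2$. At most $4\Delta^2$ singular values of $M$ are less than $1/2$. Let $M_1$ be obtained from $M$ by raising them to $1/2$. Since $MM^T\preceq M_1M_1^T$ and $\|M_1^{-1}\|_2\le2$,
\[
\varphi(B-A)=\log\frac{\det(MM^T+DD^T)}{(\det M)^2}
\le\varphi(M_1^{-1}D)+2\log\Big|\frac{\det M_1}{\det M}\Big|
\le8\Delta^2\Big(1+\log\frac1\gamma\Big).
\]
Let the roots of $q$ be the eigenvalues of $B$, with those outside $\D_{10}$ replaced by $0$. Then $q$ is admissible and has its roots in $\Omega$. For $z\in\D_5$ and $|\lambda|>10$ we have $|z|\le|z-\lambda|$. Hence \eqref{eq:weyl} gives $w_q\le W_{B,F}$ on $\D_5$ for $F=I_n/n$, and $\sqrt n\,\fro F=1$. The claim follows from Theorem~\ref{thm:realize} with $k=\varphi(B-A)+\log n$.
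\end{proof}

The dependence on $\gamma$ is optimal up to a factor of order $\log\log(1/\gamma)$.

\begin{example}
Let $\Omega$ be the closed left half plane and $A=I_n$. A stable matrix has nonpositive trace, so $d_\Omega(A)^2=n$. Let $m\ge2$ divide $n$, and let $zM-X$ be block diagonal with $n/m$ equal blocks. The rows of each block are
\[
(z-1)e_j^T-m^{-1/2}z\,e_{j+1}^T\quad(1\le j<m)\qquad\text{and}\qquad z\,e_1^T .
\]
A block has determinant $\pm m^{-(m-1)/2}z^m$, so all eigenvalues are zero. Moreover, $\fro{I_n-M}^2+\fro{A-X}^2\le4n/m$. Forward substitution shows that $\smin(M)\ge\gamma:=m^{-m}$. The squared distance has thus dropped by the factor $m/4$, while $\log(1/\gamma)=m\log m$.
\end{example}

\subsection{Pairs with a regularity margin}

We now allow an arbitrary, possibly singular, matrix $E$. The reduction to Theorem~\ref{thm:main} uses the Cayley transform.

\begin{theorem}\label{thm:pairs}
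Let $E,A\in\R^{n,n}$ with $\|E\|_2,\|A\|_2\le1$, and let $0<\gamma\le1$.
\begin{enumerate}
\item In exact arithmetic and in time polynomial in $n$, one can compute a pair $(\widehat M,\widehat X)\in\mathbb S_\gamma$ such that, with probability at least $1/2$,
\[
\fro{E-\widehat M}^2+\fro{A-\widehat X}^2\le C\big(\gamma^{-3}\sqrt n\,d_\gamma(E,A)+\gamma^{-2}\log^2n\big).
\]
\item If in addition $\smin(E-A)\ge\gamma$, then for every $0<\gamma'\le1$,
\[
d_\gamma(E,A)^2\le C\gamma^{-4}\Big(d_{\gamma'}(E,A)^2\,\log\frac2{\gamma'}+\log n\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $P=E-A$ and $N=E+A$. Let $\widehat P$ be obtained from $P$ by raising all singular values below $\gamma$ to $\gamma$, and let $K=\widehat P^{-1}N$. Then $\|\widehat P\|_2\le2$ and $\|K\|_2\le\alpha:=2/\gamma$.

For a real matrix $\widehat K$ with spectral radius less than one, define
\[
\widehat M=\tfrac12\widehat P(\widehat K+I_n),\qquad\widehat X=\tfrac12\widehat P(\widehat K-I_n).
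\]
Then $\widehat M$ is invertible, $\widehat M-\widehat X=\widehat P$, and the eigenvalues of the pair are $(\mu-1)/(\mu+1)$, where $\mu$ runs through those of $\widehat K$. So $(\widehat M,\widehat X)\in\mathbb S_\gamma$. By the parallelogram law,
\begin{equation}\label{eq:back}
\fro{E-\widehat M}^2+\fro{A-\widehat X}^2\le\tfrac12\fro{P-\widehat P}^2+2\fro{K-\widehat K}^2 .
\end{equation}
Conversely, let $(M,X)\in\mathbb S$ have distance $\Delta$ from $(E,A)$, and put $P'=M-X$ and $N'=M+X$. Then $\fro{P'-P}^2+\fro{N'-N}^2=2\Delta^2$, and the eigenvalues of $K'=(P')^{-1}N'$ lie in $\D_1$.

1) Suppose that $(M,X)\in\mathbb S_\gamma$. The singular values of $P'$ are at least $\gamma$, so Mirsky's inequality gives $\fro{P-\widehat P}\le\fro{P-P'}\le\sqrt2\,\Delta$. From
\[
K'-K=(P')^{-1}\big(N'-N+(\widehat P-P')K\big)
\]
we obtain $\fro{K'-K}\le8\gamma^{-2}\Delta$. Taking the infimum and writing $d_\gamma=d_\gamma(E,A)$, we get
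\[
\fro{P-\widehat P}\le\sqrt2\,d_\gamma,\qquad d_{\D_1}(K)\le8\gamma^{-2}d_\gamma .
\]
Apply Theorem~\ref{thm:main} to $K/\alpha$ with $\Omega=\D_{1/\alpha}$ and $\eta=1/n$, and let $\widehat K$ be the output multiplied by $\alpha(1-1/n)$. Its spectral radius is less than one. Since $\fro K/n\le\alpha$, with probability at least $1/2$ we have
\[
\fro{K-\widehat K}^2\le C\big(\alpha\sqrt n\,d_{\D_1}(K)+\alpha^2\log^2n\big).
\]
Moreover, $(I_n,-I_n)\in\mathbb S_\gamma$, so $d_\gamma^2\le3\sqrt n\,d_\gamma$. The claim now follows from \eqref{eq:back}.

2) Here $\widehat P=P$, and \eqref{eq:back} gives $d_\gamma(E,A)^2\le2\,d_{\D_1}(K)^2$. Suppose that $(M,X)\in\mathbb S_{\gamma'}$. The pair $(P^{-1}P',\alpha^{-1}P^{-1}N')$ has its eigenvalues in $\D_{1/\alpha}$, and its squared distance from $(I_n,K/\alpha)$ is at most $2\gamma^{-2}\Delta^2$. Furthermore, $\smin(P^{-1}P')\ge\gamma'/2$. Theorem~\ref{thm:compare} yields
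\[
\alpha^{-2}d_{\D_1}(K)^2=d_{\D_{1/\alpha}}(K/\alpha)^2\le C\Big(\gamma^{-2}\Delta^2\log\frac4{\gamma'}+\log n\Big).
\]
Taking the infimum over $(M,X)$ completes the proof.
\end{proof}

For an input with $\smin(E-A)\ge\gamma$, the two parts can be combined. The computed pair keeps the margin $\gamma$, and its error is also bounded in terms of $d_{\gamma'}(E,A)$ for any smaller margin $\gamma'$, with a loss that is only logarithmic in $1/\gamma'$.

\section*{Conclusion}

A determinant inequality on a disc suffices to realize a characteristic polynomial near a given matrix. This leads to a convex relaxation that determines the normalized distance to stability up to a square root and an additive term $O(n^{-1/2}\log n)$, and to an algorithm that attains this bound. The guarantee extends to matrix pairs with a regularity margin. For inputs that have such a margin, lowering it reduces the squared distance only by a logarithmic factor, up to an additive $O(\log n)$.

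It remains open whether a stronger relaxation improves the exponent $1/2$, and whether the rounding can be made to deliver a prescribed stability radius. It would also be useful to test the solution of \eqref{eq:relax} as a source of starting points for local methods.

\begin{thebibliography}{99}

\bibitem{FarL58} H.~K. Farahat and W.~Ledermann, \emph{Matrices with prescribed characteristic polynomials}, Proc. Edinburgh Math. Soc., 11 (1958), pp.~143--146.

\bibitem{GilMS18} N.~Gillis, V.~Mehrmann, and P.~Sharma, \emph{Computing nearest stable matrix pairs}, arXiv:1704.03184, 2017; Numer. Linear Algebra Appl., 25 (2018), e2153.

\bibitem{GilS17} N.~Gillis and P.~Sharma, \emph{On computing the distance to stability for matrices using linear dissipative Hamiltonian systems}, Automatica, 85 (2017), pp.~113--121.

\bibitem{GroLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

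\bibitem{GugL17} N.~Guglielmi and C.~Lubich, \emph{Matrix stabilization using differential equations}, SIAM J. Numer. Anal., 55 (2017), pp.~3097--3119.

\bibitem{GugP18} N.~Guglielmi and V.~Yu. Protasov, \emph{On the closest stable/unstable nonnegative matrix and related stability radii}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~1642--1669.

\bibitem{HaaS09} U.~Haagerup and H.~Schultz, \emph{Invariant subspaces for operators in a general II$_1$-factor}, Publ. Math. Inst. Hautes \'Etudes Sci., 109 (2009), pp.~19--111.

\bibitem{HorJ91} R.~A. Horn and C.~R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{KreMNT14} D.~Kressner, E.~Mengi, I.~Naki\'c, and N.~Truhar, \emph{Generalized eigenvalue problems with specified eigenvalues}, IMA J. Numer. Anal., 34 (2014), pp.~480--501.

\bibitem{NofN25} V.~Noferini and L.~Nyman, \emph{Finding the nearest $\Omega$-stable pencil with Riemannian optimization}, preprint, 2025.

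\bibitem{NofP21} V.~Noferini and F.~Poloni, \emph{Nearest $\Omega$-stable matrix via Riemannian optimization}, Numer. Math., 148 (2021), pp.~817--851.

\bibitem{NofP26} V.~Noferini and F.~Poloni, \emph{Matrix nearness problems revisited}, arXiv:2610.40313, 2026.

\bibitem{OrbNV13} F.-X. Orbandexivry, Yu.~Nesterov, and P.~Van Dooren, \emph{Nearest stable system using successive convex approximations}, Automatica, 49 (2013), pp.~1195--1203.

\bibitem{Sni02} P.~\'Sniady, \emph{Random regularization of Brown spectral measure}, J. Funct. Anal., 193 (2002), pp.~291--313.

\bibitem{Sri01} A.~Srinivasan, \emph{Distributions on level-sets with applications to approximation algorithms}, in Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp.~588--597.

\bibitem{VanBW98} L.~Vandenberghe, S.~Boyd, and S.-P. Wu, \emph{Determinant maximization with linear matrix inequality constraints}, SIAM J. Matrix Anal. Appl., 19 (1998), pp.~499--533.

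\bibitem{Yul85} R.~S. Yulmukhametov, \emph{Approximation of subharmonic functions}, Anal. Math., 11 (1985), pp.~257--282.

\end{thebibliography}

\appendix

\section{Moments of Gaussian determinants}\label{app}

We prove \eqref{eq:neg} and \eqref{eq:pos}. Let $g_1^T,\dots,g_n^T$ be the rows of $G$. The number $|\det(GV)|$ is the product over $i$ of the distance of $g_i^TV$ from the span of the preceding rows of $GV$. Condition on these rows, and suppose that they are linearly independent. Then the squared distance equals $g_i^TV\Pi V^Hg_i$, where $\Pi$ is an orthogonal projector of rank $j=n-i+1$.

Since $g_i$ is real, this equals $g_i^TPg_i$ with $P=\operatorname{Re}(V\Pi V^H)$. We have $0\preceq P\preceq I_{2n}$ and $\tr P=j$, so $P$ is a convex combination of real orthogonal projectors of rank $j$. By the convexity of $t\mapsto t^{-1/4}$,
\[
\Ex\,(g_i^TPg_i)^{-1/4}\le\Ex\,(\chi_j^2)^{-1/4},
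\]
where $\chi_j^2$ is a chi-squared variable with $j$ degrees of freedom. The right side is finite for all $j\ge1$. In particular, the rows remain independent almost surely. For $j\ge3$ the right side is at most $(\Ex\,\chi_j^{-2})^{1/4}=(j-2)^{-1/4}$. Multiplying these bounds gives
\[
\Ex\,|\det(GV)|^{-1/2}\le C\,((n-2)!)^{-1/4}\le C\sqrt n\,(n!)^{-1/4},
\]
which is \eqref{eq:neg}.

For \eqref{eq:pos}, orthogonal invariance allows us to assume that $FF^T$ is diagonal. Let $s_j$ be the $j$th elementary symmetric function of its diagonal entries, so that $s_j\le\fro F^{2j}/j!$. Every $n\times n$ minor of $G$ has second moment $n!$. The Cauchy--Binet formula therefore gives
\[
\Ex\det(G_1G_1^T+G_2FF^TG_2^T)=n!\sum_{j=0}^n\binom njs_j
\le n!\sum_{j\ge0}\frac{(\sqrt n\,\fro F)^{2j}}{(j!)^2}\le n!\,e^{2\sqrt n\,\fro F}.
\]

\end{document}
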